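# Optimal Penalization Weights for Gibbs Solvers under Totally Unimodular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for quadratic unconstrained binary optimization (QUBO) handle linear constraints through a quadratic penalty. Its weight $M$ must be large enough to make samples feasible and small enough to keep the solver moving. We show that these demands can be incompatible: on a simple flow problem, single-flip annealing needs exponential time under every schedule of weights and temperatures. We then determine the weight that is needed once Lagrange multipliers are added. For $m$ totally unimodular constraints, a linear objective and the best multipliers, the worst-case probability that a Gibbs sampler at inverse temperature $\beta$ returns a feasible point is exactly $(\sum_{k\in\mathbb Z}e^{-\beta Mk^2})^{-m}$. A weight of about $\beta^{-1}\ln m$ therefore suffices, whatever the costs and the number of variables. A weight independent of the costs exists only for constraints equivalent to totally unimodular ones. Quadratic objectives add a term that depends on their couplings but not on their linear part. The multipliers can be learned from the solver's infeasible outputs in polynomially many calls. For one-hot, cardinality, assignment and flow constraints, the ideal sampler can be replaced by single-bit flips. The whole method then runs in polynomial time, at every temperature for linear objectives and under a spectral condition for quadratic ones.

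---

Simulated annealers, digital annealers and other Ising machines accept one kind of input, a quadratic function of unconstrained bits. Most problems given to them have linear constraints, which are moved into the objective as a squared residual with weight $M$ [1]. This weight has to suppress exponentially many infeasible strings. It also sets the height of the barriers between feasible strings, so a solver that flips one bit at a time slows down exponentially in $\beta M$. This tension is the Big-$M$ problem.

For exact solvers the choice of $M$ was studied in Ref. [2]. Alessandroni et al. [3] posed the question for solvers that sample from a Gibbs distribution. They proved that the smallest sufficient weight is hard to compute and gave an algorithm that bounds it from above. They also observed on annealing hardware that the range of useful weights shrinks as instances grow. For $n$ bits, objective matrix $Q$ and feasibility probability $\eta$, their general closed-form weight is

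$$M_{\ell_1}=\|Q\|_{\ell_1}+\beta^{-1}\big(n\ln2-\ln(1-\eta)\big).\tag{1}$$

Two questions remain. Must the weight grow with the objective and with $n$? And when is there a weight at which an actual annealer both reaches the Gibbs distribution and returns feasible points?

A classical remedy for large weights is to add Lagrange multipliers [4]. On Ising machines this has been observed to help [5–7], but we know of no guarantee at positive temperature. At zero temperature, the Hoffman–Kruskal theorem [8] implies that for totally unimodular constraints and a linear objective, the dual solution of the linear program makes every $M>0$ exact. That argument compares energies only. It does not control the entropy of the infeasible strings, which is the source of the term $n\ln 2$ in Eq. (1).

In this work, we prove a finite-temperature counterpart of the Hoffman–Kruskal theorem. It gives the exact worst-case weight, has a converse, and extends to quadratic objectives. We then show that the multiplier update of self-adaptive Ising machines [6], combined with a simple cooling rule, reaches any prescribed feasibility rate in polynomially many solver calls. The weight bound uses Gurvits's capacity induction [9]. For general totally unimodular matrices it also uses a log-concavity theorem of Leake and Mohammadi Yekta [10], whose proof generalizes an argument of Csikvári and Imolay [11].

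Finally, for network constraints we remove the assumption that the solver is an ideal Gibbs sampler. Here we build on canonical paths and arc pairings [12–14], and on the Gaussian decomposition of Refs. [15, 16]. The penalty of an assignment problem is an antiferromagnetic Ising model on a line graph. The mixing bound of Ref. [14] for such models depends on the fields and degrees, and that of Ref. [17] requires weak interactions, so neither covers our regime.

Purpose-built polynomial-time samplers for weighted assignments and flows are known [18–20], and vertex rescalings, which act as multipliers, appear in Refs. [19, 21]. We do not improve the running times of those algorithms. Our results concern the standard QUBO on the full hypercube.

## Results

We first fix notation and show that tuning $M$ alone can fail completely. Section B determines the optimal weight in the presence of multipliers. Section C shows how to find the multipliers, and Section D treats single-flip solvers.

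### A. The Big-$M$ problem with multipliers

We consider

$$\operatorname*{minimize}_{x\in\{0,1\}^n}\ x^\top Qx\quad\text{subject to}\quad Ax=b,\tag{P}$$

with $Q$ real symmetric, $A\in\mathbb Z^{m\times n}$ and $m\ge1$. We write $r(x)=Ax-b$ and assume throughout that $\mathcal F=\{x:r(x)=0\}$ is nonempty. Let $J$ be the off-diagonal part of $Q$. Since $x_e^2=x_e$, the objective is *linear* when $J=0$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_{\ell_1}$ is the sum of the absolute values of the entries of a matrix.

For a weight $M\ge0$ and multipliers $\lambda\in\mathbb R^m$, the penalized energy is

$$E(x)=x^\top Qx+\lambda^\top r(x)+M|r(x)|^2.\tag{2}$$

The multipliers change only the linear terms of the QUBO, and $\lambda=0$ is the setting of Ref. [3]. A *Gibbs solver* samples from $p_{\beta,M,\lambda}(x)\propto e^{-\beta E(x)}$. Conditioned on $\mathcal F$, this is the constrained Gibbs distribution $p^{\mathcal F}_\beta(x)\propto e^{-\beta x^\top Qx}$, for all $M$ and $\lambda$.

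**Definition 1.** The pair $(M,\lambda)$ is an *$\eta$-reformulation* of (P) at inverse temperature $\beta$ if $p_{\beta,M,\lambda}(\mathcal F)\ge\eta$.

Ref. [3] also allows a threshold on the objective value. Such a threshold multiplies the success probability by a factor independent of $M$ and $\lambda$, so we omit it.

Our model of an actual annealer is the *single-flip* (heat-bath) dynamics. Write $x^e$ for $x$ with bit $e$ flipped. One step picks $e$ uniformly and moves to $x^e$ with probability $1/(1+e^{\beta(E(x^e)-E(x))})$. Without multipliers, no way of choosing the weight makes this dynamics efficient.

**Theorem 2.** *For every even $k\ge2$ there is an instance of* (P) *with $n=18(k+1)$ variables, flow conservation constraints and linear costs in $\{0,1\}$ with the following property. Run the single-flip dynamics with $\lambda=0$ from a uniformly random string, choosing $\beta,M\ge0$ before each step as arbitrary functions of the past. The probability of visiting an optimal solution within $t$ steps is at most $(t+2)2^{-k/2}$.*

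The proof is in Appendix A. A variant of the instance shows that at $\lambda=0$ even an ideal Gibbs solver can require $M=\Omega(n/\beta)$. The obstruction in both cases is entropy, and we now show that multipliers remove it.

### B. The optimal penalization weight

A matrix is *totally unimodular* if all its minors lie in $\{0,\pm1\}$. We speak of *network constraints* if $A$ has entries in $\{0,\pm1\}$ and, after changing the signs of some rows, every column has at most one $+1$ and at most one $-1$. Such matrices are totally unimodular [22]. They include disjoint one-hot and cardinality constraints, assignment constraints and flow conservation.

Network constraints define a directed multigraph. The rows are vertices, and column $e$ is an arc from the row of its $+1$ to the row of its $-1$. Each missing endpoint is replaced by a new vertex of degree one, called a *leaf*. A *trail* is a walk without repeated arcs in the underlying undirected graph. Let $\ell$ be the largest length of a trail. Then $1\le\ell\le n$, and $\ell\le2$ if no variable occurs in two constraints.

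Let $\omega$ be the difference between the largest and smallest eigenvalues of $J$.

**Definition 3.** A number $\kappa$ is a *coupling bound* at inverse temperature $\beta$ if at least one of the following holds.

- (K1) $\kappa\ge\frac12\|J\|_{\ell_1}$.
- (K2) The constraints are network constraints and $\kappa\ge\ell\max_e\sum_f|J_{ef}|$.
- (K3) The constraints are network constraints, $\beta\ell\omega<1$, and $\kappa\ge\ell\omega/(1-\beta\ell\omega)$.
- (K4) The only constraint is $\sum_{e=1}^n x_e=b$, and $\kappa\ge\sqrt2\,\|J\|_{\rm op}$.

None of these conditions involves the linear part of the objective, and $\kappa=0$ is allowed for linear objectives. A coupling bound at $\beta$ is also one at every smaller $\beta$. Define the theta function

$$\vartheta(\mu)=\sum_{k\in\mathbb Z}e^{-\mu k^2},\qquad\mu>0.$$

**Theorem 4.** *Let $A$ be totally unimodular, $\beta>0$, and $\kappa$ a coupling bound. For every $M>\kappa$,*

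$$\sup_{\lambda\in\mathbb R^m}p_{\beta,M,\lambda}(\mathcal F)\ \ge\ \vartheta\big(\beta(M-\kappa)\big)^{-m}.\tag{3}$$

*In particular, for $e^{-m}\le\eta<1$ the weight*

$$M=\kappa+\frac1\beta\ln\frac{2m}{\ln(1/\eta)}\tag{4}$$

*gives an $\eta$-reformulation for some $\lambda$. For all $m$, $\beta$ and $M>0$, the infimum of the left side of* (3) *over totally unimodular instances with $m$ constraints and linear objective equals $\vartheta(\beta M)^{-m}$.*

The proof enforces the constraints one at a time. It rests on the following lemma, proved in Appendix B, which controls one residual when each of the others is either penalized or fixed to zero.

**Lemma 5.** *Let $A$ be totally unimodular, $\kappa$ a coupling bound, and $i$ a row. For each row $v\ne i$, let $\psi_v:\mathbb Z\to[0,\infty)$ be either the indicator of $0$ or of the form $\psi_v(k)=e^{-\mu_vk^2-\theta_vk}$ with $\mu_v\ge0$ and $\theta_v\in\mathbb R$. Put*

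$$a_k=\sum_{x:\,r_i(x)=k}e^{-\beta x^\top Qx}\prod_{v\ne i}\psi_v(r_v(x)).$$

*Then there is $\xi\in\mathbb R$ with $a_k\le a_0\,e^{\beta\kappa k^2+\xi k}$ for all $k\in\mathbb Z$.*

*Proof of Theorem 4.* For $0\le j\le m$ set

$$Z_j=\inf_{\theta_{j+1},\dots,\theta_m}\ \sum_{x:\,r_1=\dots=r_j=0}e^{-\beta x^\top Qx}\prod_{v>j}e^{-\beta Mr_v^2-\theta_vr_v}.$$

The left side of (3) is $Z_m/Z_0$. Fix $j\ge1$ and $\theta_{j+1},\dots,\theta_m$. Apply Lemma 5 to row $j$, with indicators for $v<j$ and the displayed factors for $v>j$. The choice $\theta_j=\xi$ gives

$$Z_{j-1}\le\sum_ka_ke^{-\beta Mk^2-\xi k}\le a_0\,\vartheta\big(\beta(M-\kappa)\big).$$

The infimum of $a_0$ over $\theta_{j+1},\dots,\theta_m$ is $Z_j$. Hence $Z_{j-1}\le\vartheta(\beta(M-\kappa))Z_j$, and (3) follows.

If $q=e^{-\mu}\le\frac12$, then $\vartheta(\mu)\le1+2q+4q^4<e^{2q}$. For the weight (4) we have $q=\ln(1/\eta)/(2m)$, so the right side of (3) strictly exceeds $\eta$.

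For the last claim, take $Q=0$ and $m$ disjoint blocks of $2N$ bits, each constrained to contain $N$ ones. Then

$$\frac1{p_{\beta,M,\lambda}(\mathcal F)}=\prod_{i=1}^m\ \sum_{|k|\le N}\frac{\binom{2N}{N+k}}{\binom{2N}{N}}\,e^{-\beta Mk^2}\cosh(\beta\lambda_ik).$$

This is smallest at $\lambda=0$, where it tends to $\vartheta(\beta M)^m$ as $N\to\infty$. ∎

Total unimodularity is the exact condition for such a result, up to the way the constraints are written.

**Theorem 6.** *Fix $A\in\mathbb Z^{m\times n}$, $\beta>0$ and $\eta\in(0,1)$. The following are equivalent.*

*(a) There is one weight $M$ such that, for every $b$ with $\mathcal F\neq\emptyset$ and every linear objective, some $(M,\lambda)$ is an $\eta$-reformulation.*

*(b) $A$ has the same kernel as a totally unimodular matrix.*

The proof is in Appendix C. We add three remarks.

(i) Compared with Eq. (1), the weight (4) does not see the linear part of the objective, and its thermal term is of order $\ln m$ in place of $n$. For linear objectives and fixed $\eta$, it is optimal in the worst case up to an additive $o(1)/\beta$ as $m\to\infty$. It need not be the smallest weight for a given instance.

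(ii) The term $\kappa$ cannot be dropped. For the objective $-2Lx_1x_2$ with $L>0$ and the constraint $x_1+x_2=1$, every $\lambda$ gives $p_{\beta,M,\lambda}(\mathcal F)\le1/(1+e^{\beta(L-M)})$. So $\eta\ge\frac12$ requires $M\ge L$, which is exactly the value in (K1).

(iii) For linear objectives, Eq. (3) would be immediate if the logarithm of the constrained partition function had a supporting hyperplane at every $b$. This is the kind of concavity about which Barvinok asked [23]. The proof above needs only one-dimensional inequalities.

### C. A strategy for the multipliers

Theorem 4 does not say what the multipliers are. Algorithm 1 learns them from the solver. An infeasible sample moves $\lambda$ along its residual, as in Refs. [4, 6], and a feasible sample lowers the temperature. The weight is given by a formula and is never searched for.

> **Algorithm 1.**
>
> **Input:** an instance $(Q,A,b)$, an inverse temperature $\beta$, a coupling bound $\kappa$, and a failure rate $\delta\in(0,\frac12]$.
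>
> 1. Set $\mu=\ln(9m/\delta)$, $R^2=mn^2$ and $\gamma=\delta^2/(4mR^4)$. Let $K\ge0$ be the least integer with $2^K\ge\beta\|Q\|_{\ell_1}$.
> 2. Set $\lambda=0$ and $\beta'=2^{-K}\beta$.
> 3. Draw $x$ from $p_{\beta',M,\lambda}$ with $M=\kappa+\mu/\beta'$.
> 4. If $x\notin\mathcal F$, add $(\gamma/\beta')\,r(x)$ to $\lambda$. Otherwise, double $\beta'$ if $\beta'<\beta$, and output $x$ if not.
> 5. Return to step 3.

**Theorem 7.** *Let $A$ be totally unimodular. The outputs of Algorithm 1 are independent with law $p_\beta^{\mathcal F}$. For every $t$, the expected number of calls among the first $t$ that produce no output is at most $\delta t+t_0$, where*

$$t_0=O\big((K+1)\,m^5n^6\delta^{-3}\mu\big).$$

*Proof.* Given the past and given that a call produces an output, that output has law $p_\beta^{\mathcal F}$. Its value does not influence later calls. So the outputs are independent of one another and of the times at which they occur.

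To count the other calls, we first relate infeasibility to the mean residual. We then analyze one temperature, and finally the cooling.

*Infeasibility and the mean residual.* Consider one call. Let $\bar r=\mathbb E\,r(x)$ and $q=\Pr[x\notin\mathcal F]$. By Lemma 5 with all other rows penalized, for each $i$ there is $\xi'$ with

$$\Pr[r_i=k]\le e^{-\mu k^2+\xi'k}\quad\text{for all }k.$$

On one side of zero we have $\xi'k\le0$. Therefore the positive or the negative part of $r_i$ has expectation at most

$$\sum_{k\ge1}ke^{-\mu k^2}\le\frac{e^{-\mu}}{(1-e^{-\mu})^2}\le\frac{\delta}{8m}.$$

It follows that $\mathbb E|r_i|\le|\bar r_i|+\delta/(4m)$. Summing over $i$,

$$q\le\sqrt m\,|\bar r|+\frac\delta4\le\frac{m|\bar r|^2}{\delta}+\frac\delta2.\tag{5}$$

*One temperature.* Let $\theta=\beta'\lambda$ and $\Phi(\theta)=-\ln p_{\beta',M,\lambda}(\mathcal F)\ge0$. For $x_0\in\mathcal F$ we have $r(x)=A(x-x_0)$, so $|r(x)|\le R$. Thus $\nabla\Phi=-\bar r$ and $\nabla^2\Phi=\operatorname{Cov}(r)\preceq R^2I$. A call replaces $\theta$ by $\theta+\gamma r(x)$. By Taylor's theorem and (5),

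$$\mathbb E\,\Phi(\theta+\gamma r)\le\Phi(\theta)-\gamma|\bar r|^2+\tfrac12\gamma^2R^4\le\Phi(\theta)-\frac{q-\delta}{B},\qquad B=\frac m{\gamma\delta}=\frac{4m^4n^4}{\delta^3}.$$

Let $\Phi_{\rm in}$ be the value of $\Phi$ when the current temperature is entered. For every bounded stopping time $T'$ at this temperature, summing the last inequality gives

$$\mathbb E[\text{number of infeasible calls up to }T']\le\delta\,\mathbb ET'+B\,\mathbb E\Phi_{\rm in}.\tag{6}$$

Let $T$ be the time of the first feasible call. Applying (6) to $\min(T,t)$ and letting $t\to\infty$ gives $\mathbb ET\le2+2B\,\mathbb E\Phi_{\rm in}$.

Let $\Phi_t$ be the value of $\Phi$ at call $t$. That call is feasible with conditional probability $e^{-\Phi_t}$, so

$$\mathbb E\,e^{\Phi_T}=\sum_{t\ge1}\mathbb E\big[\mathbf 1[T\ge t]\,e^{-\Phi_t}e^{\Phi_t}\big]=\mathbb ET.$$

By Jensen's inequality, $\mathbb E\Phi_T\le\ln(2+2B\,\mathbb E\Phi_{\rm in})$.

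*Cooling.* Doubling $\beta'$ at fixed $\lambda$ turns each Boltzmann weight $w(x)$ into $w(x)^2e^{\mu|r(x)|^2}$. The new total weight is at most $e^{\mu R^2}(\sum_xw)^2$, and the new feasible weight is at least $2^{-n}(\sum_{\mathcal F}w)^2$. If $\Phi^{(j)}$ denotes $\mathbb E\Phi_{\rm in}$ after $j$ doublings, then

$$\Phi^{(j+1)}\le2\ln\big(2+2B\Phi^{(j)}\big)+\mu R^2+n.$$

Initially $\lambda=0$ and $\beta'\|Q\|_{\ell_1}\le1$, so $\Phi^{(0)}\le n+1$. Since $\ln B=O(\mu R^2)$, induction gives $\Phi^{(j)}=O(\mu R^2)$ uniformly in $j$.

Each of the $K$ cooling stages therefore takes $O(B\mu R^2)$ calls in expectation. By (6), the first $t$ calls at the final temperature include at most $\delta t+O(B\mu R^2)$ infeasible ones in expectation. ∎

### D. Application to single-flip annealing

The guarantees of Ref. [3], and ours so far, assume that the solver reaches the Gibbs distribution. For network constraints we can prove this. Since the costs and multipliers may be arbitrarily large compared with the temperature, the bound must not depend on them.

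**Proposition 8.** *Consider network constraints with $\rho=\beta\ell\omega<1$ and $\beta M\ge\ln(2m)$. For every $\lambda$ and every diagonal of $Q$, the inverse spectral gap of the single-flip dynamics satisfies*

$$t_{\rm rel}\le\frac{4n^2(n+24m)}{1-\rho}\,e^{4\beta M}.$$

*From any initial string, the dynamics is within total variation distance $\varepsilon$ of $p_{\beta,M,\lambda}$ after*

$$\lceil n\ln(2n/\varepsilon)\rceil+\big\lceil t_{\rm rel}\big(7\beta Mn^2+\ln(1/\varepsilon)\big)\big\rceil$$

*steps.*

The proof is in Appendix D. At the weight (1) the factor $e^{4\beta M}$ is exponential in $n$. At the weights of Algorithm 1 it is polynomial, which gives a guarantee for the complete method.

**Theorem 9.** *Consider network constraints and an objective with $\beta\ell\omega\le\frac12$. This includes every linear objective at every $\beta>0$. Algorithm 1, with restarts and with each solver call replaced by a run of the single-flip dynamics, samples from $p_\beta^{\mathcal F}$ within total variation distance $\varepsilon$. The number of single-flip steps is polynomial in $n$, $m$, $\ln(2+\beta\|Q\|_{\ell_1})$ and $\ln(1/\varepsilon)$.*

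*Proof.* Take $\delta=\frac12$ and $\kappa=2\ell\omega$, which satisfies (K3). Every call has $\ln(2m)\le\beta'M\le1+\ln(18m)$, so Proposition 8 applies with $e^{4\beta'M}=O(m^4)$.

With an ideal solver, Theorem 7 and Markov's inequality show that $\lceil4t_0\rceil$ calls produce an output with probability at least $\frac14$. After $O(\ln(2/\varepsilon))$ independent runs of this length, an output exists with probability at least $1-\varepsilon/2$, and the first output has law $p^{\mathcal F}_\beta$.

Let $N$ be the total number of calls. Simulate each within distance $\varepsilon/(2N)$ using Proposition 8. The simulated and ideal processes can then be coupled to agree with probability at least $1-\varepsilon/2$. ∎

On the instances of Theorem 2, the optimum has probability at least $\frac12$ under $p_\beta^{\mathcal F}$ at $\beta=n$. Multipliers therefore give an exponential speedup over every schedule of weights and temperatures, for the same dynamics.

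Neither hypothesis of Proposition 8 can simply be removed.

(i) The constraints $x_u=x_v$ on the edges of a cubic expander are totally unimodular, with three nonzero entries per column. For $Q=0$ the choice $\lambda=0$ is optimal, by symmetry and convexity of $\Phi$. At $\beta M\ge\ln(2m)$ the QUBO is then a low-temperature ferromagnet on an expander, which mixes exponentially slowly.

(ii) Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time sampler exists under the weaker condition $\beta\ell\omega\le7$. To see this, take $A=0$, so that $\ell=1$, and let $\beta J$ be $\frac76$ times the adjacency matrix of a cubic graph. With a suitable diagonal this is the zero-field antiferromagnetic Ising model with coupling $\frac7{12}>\frac12\ln3$. It lies beyond the uniqueness threshold, where approximating the partition function is hard [24]. Samplers at this and all higher temperatures would approximate it.

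## Discussion

For totally unimodular constraints, the linear part of the objective and the entropy of the infeasible strings can both be absorbed by $m$ multipliers. The penalty only has to pay for the quadratic couplings and for a thermal term of about $\beta^{-1}\ln m$. For linear objectives we determined this price exactly, and we showed that no other constraints admit a weight independent of the costs. For network constraints the resulting barriers are low enough for single-flip annealing to run in polynomial time.

The results have limits. The polynomials in Theorems 7 and 9 are large, and we have not tested the method numerically. The coupling bounds are local or spectral for disjoint one-hot and cardinality constraints. For assignment constraints, however, $\ell$ is of order $n$, so the bounds are weak for quadratic objectives such as the traveling salesman problem. It also remains open whether Theorem 9 holds for the parallel-trial dynamics of digital annealers, and whether Theorem 4 has an analogue for Gibbs states in a transverse field.

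## Appendix A: Without multipliers, every schedule takes exponential time

We prove Theorem 2 by a drift argument, in the spirit of the lower bound of Sasaki and Hajek for matchings [25].

Take a directed cycle of length $k+1$ and replace each arc by a *layer* of 18 parallel arcs. Number the layers $0,\dots,k$, and let $h_i$ be the number of ones in layer $i$. Flow conservation gives $|r|^2=\sum_i(h_i-h_{i+1})^2$, with indices modulo $k+1$. The objective is $h_0$, so the unique optimum is $x=0$.

Let $N$ be the number of nonempty layers among $1,\dots,k$, and suppose $1\le N\le k/2$. Among these $k$ layers, let $D$ be the number of empty ones adjacent to a nonempty one. Then $D\ge1$. Put $\epsilon=1/(1+e^{2\beta M})$ for the current parameters. Flips in layers $1,\dots,k$ do not change the objective.

Setting a bit in an empty layer $i$ changes $|r|^2$ by $2-2(h_{i-1}+h_{i+1})$. Such a flip is accepted with probability at least $\epsilon$, and at least $\frac12$ next to a nonempty layer. Since $k-N\ge N$,

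$$\Pr[N\text{ increases}]\ge\frac{18}{n}\max\Big\{\frac D2,\,N\epsilon\Big\}\ge\frac{8D+2N\epsilon}{n}.$$

To decrease $N$, a step must clear the only one in some layer $i$. This changes $|r|^2$ by $2(h_{i-1}+h_{i+1})-2$. If both neighbors are nonempty, the flip is accepted with probability at most $\epsilon$. At most $2D+2\le4D$ of the $N$ nonempty layers have an empty neighbor. Hence

$$\Pr[N\text{ decreases}]\le\frac{4D+N\epsilon}{n}\le\frac12\Pr[N\text{ increases}].$$

Let $V=2^{-\min(N,k/2)}$, and stop the process when $N=0$. The drift of $V$ is nonpositive for $1\le N<k/2$ and at most $2^{-k/2}$ for $N\ge k/2$. Initially,

$$\mathbb EV\le2^{-k/2}+(\tfrac12+2^{-19})^k\le2\cdot2^{-k/2}.$$

So $\mathbb EV\le(t+2)2^{-k/2}$ after $t$ steps. A visit to the optimum forces $V=1$, and Theorem 2 follows. ∎

Now delete layer 0. The objective vanishes and $x=0$ is the only feasible string. The $18^k$ strings with $h_1=\dots=h_k=1$ have $|r|^2=2$, so $p_{\beta,M,0}(\mathcal F)\le18^{-k}e^{2\beta M}$. For fixed $\eta$, this instance needs $M=\Omega(n/\beta)$ without multipliers. By Theorem 4, $M=O(\beta^{-1}\ln n)$ suffices with them.

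## Appendix B: Log-concavity of a single residual

In this appendix we prove Lemma 5. It suffices to show that

$$a_{k+1}a_{k-1}\le e^{2\beta\kappa}a_k^2\qquad\text{for all }k.\tag{B1}$$

To see this, note that $a_0>0$ because $\mathcal F\ne\emptyset$. The support of $(a_k)$ is an interval: an integer between two attained values of $r_i$ is attained by a point of $[0,1]^n$ obeying the fixed rows, and then by a binary point, by total unimodularity [8]. So (B1) makes $\ln a_k-\beta\kappa k^2$ concave on an interval containing $0$, and $\xi$ is the slope of a supporting line at $0$.

### 1. Two copies

Consider weights

$$w(x)=e^{-\beta x^\top Qx}\prod_v\psi_v(r_v(x)),$$

where each row is either *soft*, with $\psi_v(k)=e^{-\mu_vk^2-\theta_vk}$ and $\mu_v\ge0$, or *hard*, with $\psi_v$ the indicator of one integer. In Lemma 5, row $i$ is soft with $\psi_i=1$.

Group the pairs $(x,y)$ into *fibers* according to $u=x+y$. Put $S=\{e:u_e=1\}$. The pairs in a fiber correspond to the vectors $\sigma=x-y\in\{\pm1\}^S$, extended by zero outside $S$. With $\Delta=A\sigma$, the two residuals are $Au/2-b\pm\Delta/2$. Therefore

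$$w(x)w(y)=c_u\,e^{-\beta\sigma^\top J\sigma/2}\prod_vg_v(\Delta_v),\tag{B2}$$

where $c_u\ge0$ depends only on the fiber. Here $g_v(d)=e^{-\mu_vd^2/2}$ for soft rows and $g_v(d)=\mathbf 1[d=0]$ for hard rows. All linear terms have gone into $c_u$.

Both $a_{k+1}a_{k-1}$ and $a_k^2$ are sums of (B2) over the fibers with $(Au/2-b)_i=k$. The first is restricted to $\Delta_i=2$ and the second to $\Delta_i=0$. So (B1) follows if it holds in each fiber.

### 2. Totally unimodular constraints: case (K1)

We use the following special case of Theorem 3.1 of Ref. [10]. *Let $H$ be totally unimodular, let $l\le l'$ be integer vectors, and let $\mathcal N(c)$ count the integer solutions of $Hz=c$, $l\le z\le l'$. Then $\mathcal N(c+d)\,\mathcal N(c-d)\le \mathcal N(c)^2$ for all integer vectors $c,d$.*

On a fiber, the factor $e^{-\beta\sigma^\top J\sigma/2}$ varies by a ratio of at most $e^{\beta\|J\|_{\ell_1}}\le e^{2\beta\kappa}$. It therefore suffices to compare the two sums without this factor.

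The parity of each $\Delta_v$ is constant on the fiber, and we may assume that $\Delta_i$ is even. Each $g_v$ is even and nonincreasing in $|d|$. So on the fiber it is a nonnegative combination of indicators of $|\Delta_v|\le d_v$, with $d_v$ of the same parity as $\Delta_v$. Fix such bounds for all $v\ne i$, and let $N(d)$ count the $\sigma$ that obey them and have $\Delta_i=d$. We need $N(2)\le N(0)$.

Write $\sigma=2z-\mathbf 1_S$ and $c=A\mathbf 1_S$. Then $N(d)$ counts the integer solutions $(z,s)$ of

$$(Az)_i=\frac{c_i+d}2,\qquad(Az)_v-s_v=0\quad(v\ne i)$$

with $0\le z\le\mathbf 1_S$ and $(c_v-d_v)/2\le s_v\le(c_v+d_v)/2$. The matrix of this system is totally unimodular, so $N(2)N(-2)\le N(0)^2$. The map $\sigma\mapsto-\sigma$ shows that $N(2)=N(-2)$. This proves (B1) under (K1).

### 3. Network constraints: cases (K2) and (K4)

The remaining cases do not use Ref. [10]. For network constraints, $\sigma$ is an orientation of the arcs in $S$, and $\Delta_v$ is the out-degree minus the in-degree of $v$.

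A *pairing* at $v$ is a set of disjoint pairs of arcs of $S$ incident to $v$. An orientation *respects* a pairing $P$ if every pair has one incoming and one outgoing arc. Let $\mathbf 1_P$ be the indicator of this event. The next lemma is the windability property of Refs. [13, 14]. We include its short proof.

**Lemma 10.** *Each $g_v(\Delta_v)$ is a nonnegative combination of the functions $\mathbf 1_P$, where $P$ ranges over the pairings at $v$.*

*Proof.* Let $v$ have degree $D$ in $S$. For even $D$, the indicator of $\Delta_v=0$ is proportional to the sum of $\mathbf 1_P$ over pairings that cover all $D$ arcs. For odd $D$ it vanishes.

For a soft row, let $d$ be the out-degree. Then $e^{-\mu_v\Delta_v^2/2}$ is proportional to $e^{2\mu_vd(D-d)}$. If $P$ has $j$ pairs, then

$$d(D-d)\,\mathbf 1_P=j(D-j)\,\mathbf 1_P+\sum_{\{e,f\}}\mathbf 1_{P\cup\{\{e,f\}\}},$$

where the sum is over pairs of arcs not covered by $P$. So the cone generated by the $\mathbf 1_P$ contains $1$ and is closed under multiplication by $d(D-d)$. Expanding the exponential proves the claim. ∎

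A choice of pairing at every vertex links the arcs of $S$ into disjoint open and closed trails. An orientation respects all the pairings exactly when each trail is directed, in either of its two senses.

Expand all $g_v$ by Lemma 10, using the empty pairing at $i$, and fix one term. Call an open trail *active* if exactly one of its ends is at $i$. Then $\Delta_i$ is the number of outgoing active trails minus the number of incoming ones. If $\Delta_i=2$ is possible, there are $2p-2$ active trails for some $p\ge2$, and $\Delta_i=2$ means that $p$ of them are outgoing.

Reversing an outgoing active trail $C$ gives an orientation $\sigma^C$ with $\Delta_i=0$. Each respecting orientation with $\Delta_i=0$ arises in $p-1$ ways. The reversal multiplies $e^{-\beta\sigma^\top J\sigma/2}$ by $e^{2\beta X_C}$, where

$$X_C=\sum_{e\in C}\ \sum_{f\notin C}\sigma_eJ_{ef}\sigma_f.$$

Under (K2), $|X_C|\le\kappa$ for every $C$. Under (K4), every arc of $S$ is an active trail, so $|\sigma|^2=2p-2$. By Cauchy–Schwarz, the average of $X_C$ over the $p$ outgoing arcs then has absolute value at most $p^{-1}\sqrt p\,\|J\|_{\rm op}\sqrt{2p}\le\kappa$.

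In both cases Jensen's inequality gives

$$e^{-\beta\sigma^\top J\sigma/2}\le e^{2\beta\kappa}\,\frac1p\sum_Ce^{-\beta(\sigma^C)^\top J\sigma^C/2}.$$

Summing over $\sigma$, then over pairings and fibers, proves (B1).

### 4. Network constraints: case (K3)

We first record two moment bounds for linear objectives.

**Lemma 11.** *Consider network constraints, $J=0$, and weights $w$ as in Section B.1, not all zero.*

*(a) Under the law proportional to $w$, $\operatorname{Cov}(x)\preceq\frac\ell2I$.*

*(b) Suppose $\psi_i=1$. Then $\big|\mathbb E[x\mid r_i=k+1]-\mathbb E[x\mid r_i=k-1]\big|\le2\sqrt\ell$ whenever both events have positive weight.*

*Proof.* Identify a directed trail with its signed indicator vector, which has norm at most $\sqrt\ell$.

(a) Let $x,y$ be independent copies. By (B2) and Lemma 10, the law of $\sigma=x-y$ is a mixture of laws of sums $\sum_C\pm C$ of disjoint trails with independent uniform signs. For each such law and each vector $z$,

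$$\mathbb E(z^\top\sigma)^2=\sum_C(z^\top C)^2\le\ell|z|^2.$$

The claim follows from $\operatorname{Var}(z^\top x)=\frac12\mathbb E(z^\top\sigma)^2$.

(b) Draw $x$ and $y$ independently from the two conditional laws. Given the fiber and the pairings, $\sigma$ is uniform among the respecting orientations with $\Delta_i=2$. Inactive trails have mean zero. Each of the $2p-2$ active trails, directed away from $i$, has mean sign $2/(2p-2)$. So the conditional mean of $\sigma$ is twice an average of trail vectors. ∎

Let $\zeta$ be the largest eigenvalue of $J$, and put $G=(2\beta(\zeta I-J))^{1/2}$. Then $\|G\|_{\rm op}^2=2\beta\omega$. Since $|x|^2$ is linear on binary strings, there is a vector $h$ with

$$e^{-\beta x^\top Qx}=e^{h^\top x+|Gx|^2/2}=\mathbb E_\phi\,e^{h^\top x+\phi^\top Gx},\tag{B3}$$

where $\phi$ is a standard Gaussian vector.

We use two standard facts [26]. Suppose a probability density $e^{-V}$ on $\mathbb R^n$ has $\nabla^2V\succeq\alpha I$ with $\alpha>0$. Then $\operatorname{Var}\chi\le\alpha^{-1}\mathbb E|\nabla\chi|^2$ for smooth $\chi$, and $\mathbb E\,e^{\chi-\mathbb E\chi}\le e^{L^2/(2\alpha)}$ for $L$-Lipschitz $\chi$.

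Put $\rho=\beta\ell\omega<1$. We may assume $a_{k\pm1}>0$. By (B3), $a_k=\mathbb E_\phi\,a_k(\phi)$, where $a_k(\phi)$ is the corresponding sum for a linear objective. Define

$$\bar a(\phi)=\sqrt{a_{k+1}(\phi)a_{k-1}(\phi)},\qquad\chi(\phi)=\frac12\ln\frac{a_{k+1}(\phi)}{a_{k-1}(\phi)}.$$

These functions have three properties.

- Case (K2) with $J=0$ gives $\bar a(\phi)\le a_k(\phi)$.
- Lemma 11(a), with row $i$ hard, gives $\nabla^2\ln a_{k\pm1}(\phi)=G\operatorname{Cov}(x)G\preceq\rho I$.
- Lemma 11(b) gives $|\nabla\chi|^2\le\|G\|_{\rm op}^2\,\ell=2\rho$.

Let $\langle\cdot\rangle$ denote expectation under the density proportional to $\bar a(\phi)e^{-|\phi|^2/2}$. By the second property, the standard facts apply to it with $\alpha=1-\rho$. Hence

$$a_{k+1}a_{k-1}=(\mathbb E_\phi\bar a)^2\,\langle e^{\chi}\rangle\langle e^{-\chi}\rangle\le a_k^2\,e^{2\rho/(1-\rho)}\le e^{2\beta\kappa}a_k^2.$$

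This completes the proof of Lemma 5. ∎

## Appendix C: Total unimodularity is necessary

We prove Theorem 6.

*(b) implies (a).* Let $A'$ be totally unimodular with $\ker A'=\ker A$. Then $A'=UA$ for a real matrix $U$. For $x_0\in\mathcal F$, the constraints $A'x=A'x_0$ have the same feasible set and the residual $r'=Ur$.

Theorem 4 gives a weight $M'$, independent of $b$ and of the linear objective, such that some $(M',\lambda')$ is an $\eta$-reformulation for $A'$. Put $\lambda=U^\top\lambda'$ and $M=\|U\|_{\rm op}^2M'$. Feasible strings keep their energy and no other string loses energy, so $(M,\lambda)$ is an $\eta$-reformulation for $A$.

*(a) implies (b).* By Tutte's characterization [27], a subspace of $\mathbb R^n$ is the kernel of a totally unimodular matrix exactly when each of its nonzero vectors of minimal support is a multiple of a $\{0,\pm1\}$ vector.

If (b) fails, there is therefore a vector $d\in\ker A$ of minimal support whose nonzero entries do not all have the same absolute value. Scale it so that $\|d\|_\infty=1$. Let $x_0$ be the indicator of $\{e:d_e<0\}$, and put $b=Ax_0$. Then $x_0+d\in[0,1]^n$. For $L>0$, define the linear objective $c^\top x$ by $c_e=-Ld_e$ on the support of $d$ and $c_e=Ln$ elsewhere.

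We claim that $x_0$ is optimal. If a feasible $x$ vanishes outside the support of $d$, then $x-x_0$ is both a multiple of $d$ and a $\{0,\pm1\}$ vector, so $x=x_0$. Any other feasible $x$ has $c^\top(x-x_0)\ge L(n-\|d\|_1)\ge0$.

Let $X$ be a random binary string with mean $x_0+d$. Then $\mathbb E\,r(X)=0$, so for every $\lambda$,

$$\mathbb E\,E(X)\le c^\top x_0-L|d|^2+M\max_x|r(x)|^2.$$

Some string has at most this energy. Consequently

$$\sup_\lambda p_{\beta,M,\lambda}(\mathcal F)\le2^n\exp\Big(-\beta L|d|^2+\beta M\max_x|r(x)|^2\Big).$$

For fixed $M$ this tends to zero as $L\to\infty$, so (a) fails. ∎

## Appendix D: Mixing of the single-flip dynamics

We prove Proposition 8. Throughout this appendix, $\mu=\beta M\ge\ln(2m)$. We first prove an inequality on a single fiber. We then sum over fibers, add the quadratic objective, and treat arbitrary initial strings.

### 1. An inequality for orientations

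Fix a set $S$ of arcs. For $\sigma\in\{\pm1\}^S$ let $\nu(\sigma)=e^{-\mu|A\sigma|^2/2}$. For a function $F$ of $\sigma$, put $\nabla_eF(\sigma)=F(\sigma)-F(\sigma^e)$ and

$$\|F\|^2=\sum_\sigma\nu(\sigma)F(\sigma)^2,\qquad\mathcal D(F)=\sum_\tau\sum_{e\in S}\min\{\nu(\tau),\nu(\tau^e)\}\,(\nabla_eF(\tau))^2.$$

**Lemma 12.** *If $F(-\sigma)=-F(\sigma)$ for all $\sigma$, then $\|F\|^2\le\Gamma\,\mathcal D(F)$ with $\Gamma=n(n+24m)e^{4\mu}$.*

*Proof.* Let $d_v^+$ and $d_v^-$ be the out- and in-degrees in $\sigma$. Define $\Delta_v=d_v^+-d_v^-$ at the leaves as well. There $|\Delta_v|$ is constant, so $\nu$ is proportional to $e^{-\mu\sum_v\Delta_v^2/2}$.

Let $W$ be a directed trail of $\sigma$ from $s$ to $v$, and let $\tau=\sigma^W$ be obtained by reversing it. If $v=s$, then $\nu(\tau)=\nu(\sigma)$. Otherwise

$$\nu(\sigma)/\nu(\tau)=e^{2\mu(2-\Delta_s+\Delta_v)}.\tag{D1}$$

Suppose $\Delta_s$ is maximal among the vertices of $W$, and let $e$ be the last arc of $W$. Applying these formulas to $W$ and to $W$ without $e$ gives

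$$\nu(\sigma)\le e^{4\mu}\min\{\nu(\tau),\nu(\tau^e)\}.\tag{D2}$$

The pair $(\tau,W)$ determines $\sigma$. Moreover, $W$ is a directed trail of $-\tau$, and for every vertex $v'$,

$$\text{the out-degree of }v'\text{ in }-\tau\text{ is at most }d_{v'}^-+\mathbf 1[v'=s].\tag{D3}$$

A *free walk* in an orientation repeatedly follows a uniformly random unused outgoing arc, until none is available. We will count the trails leading to a given $\tau$ by comparison with a free walk in $-\tau$. We write $(d)_k=d(d-1)\cdots(d-k+1)$.

*Step 1: unbalanced orientations.* Let $\mathcal U$ be the set of $\sigma$ with $\max_v|\Delta_v|\ge2$, and let $s$ be the first row attaining the maximum. Let $\mathcal U^+$ be the part of $\mathcal U$ with $\Delta_s>0$. Then $\mathcal U$ is the disjoint union of $\mathcal U^+$ and $-\mathcal U^+$.

For $\sigma\in\mathcal U^+$, run a free walk in $\sigma$ from $s$, and stop it at the first vertex with $\Delta_v<0$. It cannot get stuck earlier, since $d_s^+>d_s^-$ and $d_v^+\ge d_v^-$ at the other vertices it passes. Let $\sigma'$ be $\sigma$ with the resulting trail reversed. By (D1), $\nu(\sigma)\le e^{-2\mu}\nu(\sigma')$.

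Let $W$ be a possible initial segment of this walk, and let $k_v$ count its departures from $v$. Its probability is $\prod_v1/(d_v^+)_{k_v}$. Every vertex with $k_v>0$ satisfies $d_v^-+\mathbf 1[v=s]\le d_v^+$. By (D3), the probability of $W$ is therefore at most the probability that a free walk from $s$ in $-\sigma^W$ begins with $W$. We use this comparison twice.

First, a complete trail ends at a vertex other than $s$ that it visits for the first time. A free walk visits at most $m-1$ other rows and at most one leaf, so at most $m$ of its initial segments have this form. There are at most $m$ choices of $s$. Hence $\sum_{\sigma\in\mathcal U^+}\Pr[\sigma'=\tau]\le m^2$ for every $\tau$, and

$$\sum_{\sigma\in\mathcal U^+}\nu(\sigma)\,\mathbb E F(\sigma')^2\le m^2e^{-2\mu}\|F\|^2\le\tfrac14\|F\|^2.$$

Second, reverse the trail one arc at a time. By Cauchy–Schwarz, $(F(\sigma)-F(\sigma'))^2$ is at most $n$ times the sum of $(\nabla_eF(\sigma^W))^2$ over the nonempty initial segments $W$, where $e$ is the last arc of $W$. For fixed $\tau$, $e$ and $s$, a free walk has at most one initial segment ending in $e$. Together with (D2), this gives

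$$\sum_{\sigma\in\mathcal U^+}\nu(\sigma)\,\mathbb E\big(F(\sigma)-F(\sigma')\big)^2\le nm\,e^{4\mu}\mathcal D(F).$$

Now use $F(\sigma)^2\le3(F(\sigma)-F(\sigma'))^2+\frac32F(\sigma')^2$ and the symmetry $\sigma\mapsto-\sigma$. We obtain

$$\sum_{\sigma\in\mathcal U}\nu(\sigma)F(\sigma)^2\le6nm\,e^{4\mu}\mathcal D(F)+\tfrac34\|F\|^2.\tag{D4}$$

*Step 2: balanced orientations.* Outside $\mathcal U$, $|\Delta_v|$ equals the parity of the degree $D_v$, so $\nu$ is constant. Given such a $\sigma$, choose at each vertex, uniformly and independently, a pairing of size $\lfloor D_v/2\rfloor$ that $\sigma$ respects. There are $\lceil D_v/2\rceil!$ choices at $v$, whatever $\sigma$ is. Conversely, every orientation that respects pairings of these sizes is balanced.

So if $\sigma$ is uniform among the balanced orientations, then given the pairings, their trails $C$ have independent uniform directions. Since $F$ is odd, it has conditional mean zero. The Poincaré inequality for independent signs gives

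$$\mathbb EF^2\le\frac14\,\mathbb E\sum_C\big(F(\sigma)-F(\sigma^C)\big)^2.$$

Reverse each trail one arc at a time, along its direction. An open trail starts at a vertex with $\Delta_s=1$. On a closed trail, start at a vertex where $\Delta$ is largest. Then (D2) holds for all initial segments.

Fix $\sigma$ and a directed trail $W$ with first arc $e_0$ and with $k_v$ interior passages through $v$. For $W$ to be an initial segment, its consecutive arcs must be paired. This has probability $\prod_v1/(\lceil D_v/2\rceil)_{k_v}$.

By (D3), each vertex $v$ has at most $\lceil D_v/2\rceil$ outgoing arcs other than $e_0$ in $-\sigma^W$. So this probability is at most the probability that a free walk in $-\sigma^W$, forced to start with $e_0$, begins with $W$. For fixed $\tau=\sigma^W$, first arc $e_0$ and last arc $e$, the latter probabilities sum to at most one.

There are at most $n$ choices of $e_0$, and Cauchy–Schwarz along the trails costs another factor $n$. Hence

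$$\sum_{\sigma\notin\mathcal U}\nu(\sigma)F(\sigma)^2\le\frac{n^2}4e^{4\mu}\mathcal D(F).\tag{D5}$$

Adding (D4) and (D5) and rearranging proves the lemma. ∎

### 2. Linear objectives

Let $J=0$ and $\pi=p_{\beta,M,\lambda}$. The Dirichlet form of the single-flip dynamics is

$$\mathcal E_\pi(f)=\frac1{2n}\sum_{x,e}\frac{\pi(x)\pi(x^e)}{\pi(x)+\pi(x^e)}\,(\nabla_ef(x))^2.$$

By (B2), $\pi(x)\pi(y)$ is proportional to $\nu(\sigma)$ on each fiber. The function $F(\sigma)=f(x)-f(y)$ is odd, and $\nabla_eF=\nabla_ef(x)-\nabla_ef(y)$. Summing Lemma 12 over the fibers and using the symmetry between $x$ and $y$ gives

$$\operatorname{Var}_\pi f=\frac12\sum_{x,y}\pi(x)\pi(y)F^2\le2\Gamma\sum_{x,e}(\nabla_ef(x))^2\sum_{y:\,y_e\ne x_e}\min\{\pi(x)\pi(y),\pi(x^e)\pi(y^e)\}.$$

Put $q=\pi(\{y:y_e\ne x_e\})$. The inner sum is at most

$$\min\{q\,\pi(x),(1-q)\,\pi(x^e)\}\le\frac{\pi(x)\pi(x^e)}{\pi(x)+\pi(x^e)}.$$

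Therefore

$$\operatorname{Var}_\pi f\le4n\Gamma\,\mathcal E_\pi(f).\tag{D6}$$

### 3. Quadratic objectives

We follow Refs. [15, 16]. By (B3), $\pi$ is a mixture of Gibbs distributions $\pi_\phi$ with linear objectives and the same penalty. The mixing density is proportional to $e^{-|\phi|^2/2}Z(\phi)$, where $Z(\phi)$ is the partition function of $\pi_\phi$.

Lemma 11(a) gives $\nabla^2\ln Z=\operatorname{Cov}_{\pi_\phi}(Gx)\preceq\rho I$. By Cauchy–Schwarz it also gives

$$|\nabla_\phi\mathbb E_{\pi_\phi}f|^2=|\operatorname{Cov}_{\pi_\phi}(Gx,f)|^2\le\rho\operatorname{Var}_{\pi_\phi}f.$$

Apply the law of total variance, the variance bound stated after (B3) with $\alpha=1-\rho$, and then (D6). This yields

$$\operatorname{Var}_\pi f\le\Big(1+\frac\rho{1-\rho}\Big)\mathbb E\operatorname{Var}_{\pi_\phi}f\le\frac{4n\Gamma}{1-\rho}\,\mathbb E\,\mathcal E_{\pi_\phi}(f)\le\frac{4n\Gamma}{1-\rho}\,\mathcal E_\pi(f).$$

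The last step holds because $(a,a')\mapsto aa'/(a+a')$ is concave. This is the stated bound on $t_{\rm rel}$.

### 4. Arbitrary initial strings

Write $\pi\propto\pi_0e^{-U}$, where $\pi_0$ is the product distribution containing all linear terms and $U(x)=\mu|Ax|^2+\beta x^\top Jx$. Since $J$ has trace zero, $\beta\|J\|_{\rm op}\le\beta\omega<1$. One flip therefore changes $U$ by at most $4\mu n+2\sqrt n\le L$, where $L=7\mu n$. It follows that $\pi\ge e^{-nL}\pi_0$. It also follows that an update of bit $e$ produces the value $a$ with probability at most $e^L\pi_0(x_e=a)$.

After $\lceil n\ln(2n/\varepsilon)\rceil$ steps, every bit has been selected with probability at least $1-\varepsilon/2$. Condition on a sequence of selected bits with this property. Considering the last update of each bit shows that the current law is at most $e^{nL}\pi_0\le e^{2nL}\pi$. Its $\chi^2$-divergence from $\pi$ is thus at most $e^{2nL}$.

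The transition operator is an average of orthogonal projections, so its spectrum is nonnegative. After $t$ further steps, the total variation distance from $\pi$ is at most $\frac12e^{nL-t/t_{\rm rel}}$. This is at most $\varepsilon/2$ once $t\ge t_{\rm rel}(7\mu n^2+\ln(1/\varepsilon))$, which completes the proof of Proposition 8. ∎
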